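# Nearly Minimax Optimal Spectral Risk Minimization with Heavy-Tailed Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast a spectral risk of a convex loss can be minimized from $n$ samples when the objective has **quadratic growth** and the gradients are **heavy-tailed**, with only a bounded $p$-th moment for some $p\in[2,\infty]$. For every spectrum and every failure probability $\delta\le 1/8$, the minimax excess risk is the square of an explicit modulus of the spectrum. Our upper and lower bounds differ by at most a factor $O(\log n)$ in general, and by a constant for the standard spectra. For the conditional value at risk (CVaR), the rate is $(\log(1/\delta)/n)^{1-1/p}$. Finite variance, which gives the rate $1/n$ for the expected loss, therefore gives only $n^{-1/2}$ for CVaR, and every further moment improves the exponent. For Lipschitz spectra, finite variance does give $1/n$. The upper bound is attained by a one-pass first-order method. It is dimension-free and needs neither a density nor a bound on the loss values.

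## 1 Introduction

This paper studies the risk-averse stochastic problem

$$
\min_{x\in\mathbb R^d}\;F(x):=\int_0^1\sigma(u)\,q_x(u)\,du+\psi(x).\tag{1}
$$

Here $q_x(u)=\inf\{z:\Pr(\ell(x;\xi)>z)\le u\}$ is the nonincreasing quantile function of a convex loss $\ell(x;\xi)$. The *spectrum* $\sigma$ is a nonincreasing probability density on $(0,1)$, and $\psi$ is a known convex regularizer or constraint. The integral is a spectral risk [1]. The choice $\sigma\equiv1$ gives the expected loss, and $\sigma=\alpha^{-1}\mathbf 1_{(0,\alpha]}$ gives CVaR at level $\alpha$. Such objectives are used to learn models that must do well on their hardest examples.

For the expected loss, the value of curvature is well understood. Strong convexity or quadratic growth improves the rate from $n^{-1/2}$ to $1/n$. The improvement holds with high probability once the gradients have finite variance [2, 16].

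We ask for the corresponding rate for (1). The standard approach introduces a threshold variable for each quantile level [17] and runs a stochastic gradient method on the lifted objective. This approach has three difficulties:

1. The lifted objective does not inherit quadratic growth. It is affine in a threshold across any gap in the loss distribution.
2. The optimal thresholds cannot be located, because a small error in rank can be an arbitrarily large error in value.
3. Samples whose rank is uncertain may be exactly those with the largest gradients.

We show that the first two difficulties can be overcome and that the third is intrinsic. Our contributions are as follows.

- We define a modulus $\Omega_K$ of the spectrum at resolution $K\asymp\sqrt{n/\log(1/\delta)}$. We give a one-pass method with excess risk $O(GD\,\Omega_K)$ on a ball of radius $D$, where $G$ bounds the $L_p$ norm of the gradients.
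- Under $\mu$-quadratic growth, a restarted version has excess risk $O(G^2\Omega_K^2/\mu)$. Both bounds hold with probability $1-\delta$, with universal constants and no further logarithmic factors.
- We prove lower bounds for all algorithms, already in dimension one. Under quadratic growth they match the upper bound within $O(\log n)$ for every spectrum, and within a constant for the spectra in Table 1.

| Spectrum | Minimax excess risk divided by $G^2/\mu$ |
|---|---|
| CVaR, with $\alpha\le1/2$ and $\alpha n\ge CL$ | $\alpha^{-2/p}\,\big(L/(\alpha n)\big)^{1-1/p}$ |
| Bounded, with a jump | $(L/n)^{1-1/p}$ |
| Lipschitz (e.g. Gini, exponential) | $L/n$ |
| $(1-a)u^{-a}$, with $0<a<1-\frac1p$ and $a\ne\frac12-\frac1p$ | $(L/n)^{\min\{1,\;2(1-a-1/p)\}}$ |

**Table 1.** Rates under quadratic growth, with $L=\log(1/\delta)$. The constants in the first row are universal. The other rows hold for large $n/L$, with constants depending on $\sigma$ and $p$.

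We know of no earlier minimax characterization of (1) under quadratic growth for general spectra, even with bounded gradients.

## 2 Related Work

**Risk-Averse Learning.** Soma and Yoshida [18] obtained the rate $n^{-1/2}$ for CVaR with convex Lipschitz losses. The closest work to ours is that of Levy, Carmon, Duchi and Sidford [11]. For bounded Lipschitz losses, they showed that CVaR minimization has complexity $1/(\alpha\epsilon^2)$ up to logarithmic factors. Their multilevel gradient estimator can also be used in strongly convex stochastic gradient descent, at a logarithmic cost. Its analysis assumes bounded gradients, and Table 1 shows that the rate $1/n$ for CVaR fails under every finite moment assumption.

Holland and Haress studied CVaR [7] and spectral risks [8] with heavy-tailed losses, and obtained rates no faster than $n^{-1/2}$. Mulumudi et al. [15] studied generalization for CVaR under heavy tails and contamination. Mehta et al. [13, 14] considered strongly convex spectral objectives on a fixed data set. They analyzed mini-batch stochastic gradient descent, which is biased, and gave linearly convergent methods for smoothed empirical objectives. Jia, Lan and Zhang [10] gave nearly optimal methods for the mean-semideviation risk, which is not spectral.

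**Robust Stochastic Methods.** High-probability guarantees for the expected loss under heavy tails have been obtained by truncation or clipping [6, 12, 16] and by confidence boosting [2]. Sharp statistical rates appear in [20]. These results assume unbiased stochastic gradients, which a single sample does not provide for (1).

We use several known techniques. Gradient truncation combined with restarts on shrinking balls is from Nazin et al. [16]. Yan, Man and Yang [19] compute reference estimates at the center of each ball for smooth compositional objectives, and we do so for quantiles. Counting exceedances by telescoping a threshold update appears in adaptive conformal inference [5]. Normalizing a martingale by the running maximum of the distance to a comparator is from Ivgi, Hinder and Carmon [9].

## 3 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_p$ for the $L_p$ norm of a random variable or of a function on $(0,1)$. The letters $c,C$ denote positive universal constants. Throughout, $\delta\in(0,1/8]$, $L=\log(1/\delta)$, $p\in[2,\infty]$, and

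$$
\frac1s=1-\frac1p,\qquad \frac1r=\frac12-\frac1p .
$$

Thus $s\in[1,2]$ and $r\in[2,\infty]$. Norms with an infinite exponent are read as suprema.

**Assumption 1.**

- (i) $\sigma\in L_s$, and $\psi$ is proper, closed and convex with domain $\mathcal X$.
- (ii) Each $\ell(\cdot;\xi):\mathbb R^d\to\mathbb R$ is convex. It has a jointly measurable subgradient $g(x;\xi)$ with $\big\|\,\|g(x;\xi)\|\,\big\|_p\le G$ for every $x\in\mathcal X$.
- (iii) $\int_0^1(1+\sigma)|q_x|<\infty$ for $x\in\mathcal X$.

**Assumption 2.** $F$ has a nonempty set $\mathcal X^*$ of minimizers, and $F(x)-\min F\ge\frac\mu2\operatorname{dist}(x,\mathcal X^*)^2$ for all $x$. A minimizer of $\psi$ is available.

**Remark.** Assumption 1(iii) only makes the objective finite, and the size of the integral enters none of our bounds. The function $F$ is convex because spectral risks are convex and monotone [1]. If $\psi$ is the indicator of a constraint, every feasible point minimizes it.

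We next define the modulus. Let $K\ge2$ be a power of two, and put

$$
\alpha_k=\sin^2\frac{\pi k}{2K},\qquad I_k=(\alpha_{k-1},\alpha_k],\qquad c_k=|I_k|,\qquad \kappa_k=\min\{k,\,K+1-k\}.
$$

The cells $I_1,\dots,I_K$ have the widths to which $K^2$ samples can resolve a rank. Let $\sigma_k$ be the average of $\sigma$ on $I_k$. For $k<K$ let $\nu_k=\sigma_k-\sigma_{k+1}\ge0$. The step function equal to $\sigma_k$ on $I_k$ is

$$
\bar\sigma=\sigma_K+\sum_{k<K}\nu_k\mathbf 1_{(0,\alpha_k]} .
$$

The modulus is

$$
\Omega_K=\Lambda_K+\Gamma_K,\qquad 
\Lambda_K=\Big(\sum_{k<K}c_k\nu_k^s\Big)^{1/s},\qquad 
\Gamma_K=\|\sigma\mathbf 1_{I_1}\|_s+\frac{\|\bar\sigma\|_r}{K}.\tag{2}
$$

The term $\Gamma_K$ is the error in estimating a weighted mean of gradients when the ranks are known. The term $\Lambda_K$ is the effect of misjudging the ranks by one cell. It is a discrete form of the Ditzian–Totik modulus of continuity [3].

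**Lemma 1.** *Under Assumption 1:*

- *(a) $c_k\asymp\kappa_k/K^2$ and $c_k\ge c_1=c_K$. For $k<K$, we have $\frac13\le c_{k+1}/c_k\le3$, $|c_{k+1}-c_k|\le C/K^2$, and $v_k:=\min\{\alpha_k,1-\alpha_k\}\asymp\kappa_k^2/K^2$.*
- *(b) $\|q_x-q_{x'}\|_p\le\|\ell(x;\xi)-\ell(x';\xi)\|_p\le G\|x-x'\|$ for $x,x'\in\mathcal X$.*
- *(c) $\|\sigma-\bar\sigma\|_s\le C\Omega_K$.*
- *(d) $\|\sigma\|_s\le2\Omega_2$. There is a universal $C_1\ge1$ with $\Omega_{K/2}\le C_1\Omega_K$ for $K\ge4$.*

We use two concentration inequalities. Write $\mathbb E_t$ for expectation given the past before step $t$. For adapted $Y_t\in[0,1]$ and $b>0$, each of

$$
\sum_tY_t\le2\sum_t\mathbb E_tY_t+b,\qquad \sum_t\mathbb E_tY_t\le2\sum_tY_t+2b\tag{3}
$$

fails with probability at most $e^{-b}$. This follows from $\mathbb E_te^{Y_t}\le e^{2\mathbb E_tY_t}$, $\mathbb E_te^{-Y_t}\le e^{-\mathbb E_tY_t/2}$ and Markov's inequality.

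The second is Freedman's inequality [4]. Let $S_t$ be a martingale started at zero, with increments at most $R$ in absolute value and predictable variation $V_T$. Then

$$
\Pr\Big(\max_{t\le T}|S_t|\ge b,\ V_T\le V\Big)\le2\exp\Big(-\frac{b^2}{2(V+Rb)}\Big).
$$

## 4 The Basic Method: Reference Thresholds for Convex Objectives

We first minimize $F$ on the ball $\mathcal B=\{x:\|x-x_0\|\le D\}$, where $x_0\in\mathcal X$. The method keeps a threshold for each *active level*, meaning each $k<K$ with $\nu_k>0$. In this section and Appendix B, unlabelled sums over $k$ run over the active levels. Write

$$
\Omega=\Omega_K,\qquad \hat\nu_k=\nu_k/\Omega,\qquad h_k=\hat\nu_k^{\,s-1}+c_k^{-1/p}/\kappa_k .
$$

> **Algorithm 1:** RTS$(x_0,D,K,T)$ (reference-threshold SGD)
>
> 1. Draw $T$ samples and evaluate their losses at $x_0$. Let $\hat\eta_k$ be the $\lceil T\alpha_k\rceil$-th largest value.
> 2. Set $\eta_1=\hat\eta$ and choose $x_1\in\arg\min_{\mathcal B}\psi$.
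> 3. For $t=1,\dots,T$, draw a fresh $\xi_t$ and compute:
>    - $B_{t,k}=\mathbf 1\{\ell(x_t;\xi_t)>\eta_{t,k}\}$ and $z_t=\big(\sigma_K+\sum_k\nu_kB_{t,k}\big)\,g(x_t;\xi_t)$;
>    - $\hat z_t=z_t\,\mathbf 1\{\|z_t\|\le GK^2\Omega\}$;
>    - $x_{t+1}=\arg\min_{x\in\mathcal B}\ \langle\hat z_t,x\rangle+\psi(x)+\frac{GT\Omega}{2D}\|x-x_t\|^2$;
>    - $\eta_{t+1,k}=\eta_{t,k}+\frac{GDh_k}{Tc_k}(B_{t,k}-\alpha_k)$.
> 4. Return $\bar x=\frac1T\sum_{t\le T}x_t$.

**Theorem 1.** *There are universal constants $C_0,C_2\ge1$ with the following property. Suppose Assumption 1 holds and $T\ge C_0K^2L$. Algorithm 1 uses $2T$ samples, and with probability at least $1-\delta$,*

$$
F(\bar x)-\min_{\mathcal B}F\le C_2\,GD\,\Omega_K .
$$

**Remark.** The whole error is proportional to $D$. There is no additive term for estimating the quantiles, and this is what makes restarting effective. Each sample is evaluated at a single point. For CVaR there are at most two active levels.

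### 4.1 Analysis

Dividing $x$ by $D$, and $\ell$ and $\psi$ by $GD$, we may assume $G=D=1$. Let $x^*$ minimize $F$ on $\mathcal B$. For $y=(x,\eta)$, define the lifted objective [17]

$$
\Psi(y)=\sigma_K\,\mathbb E\ell(x;\xi)+\sum_k\nu_k\Big(\alpha_k\eta_k+\mathbb E\big(\ell(x;\xi)-\eta_k\big)_+\Big)+\psi(x).
$$

Put $y_t=(x_t,\eta_t)$ and $\mathsf g_t=\big(z_t,(\nu_k(\alpha_k-B_{t,k}))_k\big)$. Then $\mathbb E_t\mathsf g_t$ is a subgradient of the convex function $\Psi-\psi$ at $y_t$.

Let $\hat{\mathsf g}_t$ be $\mathsf g_t$ with $z_t$ replaced by $\hat z_t$. Step 3 is a proximal step along $\hat{\mathsf g}_t$, with step size $1/(T\Omega)$, in the Hilbert norm

$$
\|y\|_\circ^2=\|x\|^2+\sum_k\frac{c_k\hat\nu_k}{h_k}\,\eta_k^2 .
$$

Put $\lambda_k=c_k\hat\nu_kh_k$. The dual norm satisfies

$$
\big\|(z,(\nu_kb_k)_k)\big\|_*^2=\|z\|^2+\Omega^2\sum_k\lambda_k\,b_k^2/c_k^2 .\tag{4}
$$

We have $\sum_kc_k\hat\nu_k^s\le1$ and $(\sum_kc_kh_k^p)^{1/p}\le1+(\sum_k\kappa_k^{-2})^{1/2}\le3$. The definition of $h_k$ and Hölder's inequality therefore give

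$$
c_k\hat\nu_k^s\le\lambda_k,\qquad \sum_k\lambda_k\le3.\tag{5}
$$

We may write the losses in Step 1 as $q_{x_0}(U_i)$, with $U_1,\dots,U_T$ independent and uniform. For $1\le k<K$, let $\beta_k$ be the $\lceil T\alpha_k\rceil$-th smallest $U_i$, so that $\hat\eta_k=q_{x_0}(\beta_k)$. Set $\beta_0=0$ and $\beta_K=1$. Let $J_k$ be the smallest closed interval containing $\alpha_k$, $\beta_{k-1}$ and $\beta_{k+1}$.

The following lemmas assume the hypotheses of Theorem 1 and are proved in Appendix B. The first controls the reference ranks in a weighted average, which avoids a logarithmic cost in $K$.

**Lemma 2.** *With probability at least $1-\delta/4$,*

$$
c_k/4\le\beta_k-\beta_{k-1}\le4c_k\quad\text{for all }1\le k\le K,\tag{6}
$$

$$
\Big\|\sum_k\hat\nu_k\mathbf 1_{J_k}\Big\|_s\le C,\qquad \sum_k\lambda_k|J_k|^2/c_k^2\le C.\tag{7}
$$

The second lemma is the main step. The true quantiles at $x^*$ may be arbitrarily far from $\hat\eta$, so we compare with nearby thresholds instead. These can be very suboptimal for $\Psi$, but all thresholds close to them are almost equally suboptimal, and the two errors cancel.

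**Lemma 3.** *Suppose (6) and (7) hold. There is $y^*=(x^*,\eta^*)$, determined by $U_1,\dots,U_T$, such that $\|y_1-y^*\|_\circ\le C$ and, for every $y=(x,\eta)$ with $x\in\mathcal X$,*

$$
F(x)-F(x^*)\le\Psi(y)-\Psi(y^*)+C\Omega\,\|y-y^*\|_\circ .
$$

At a single step, a threshold may be exceeded with probability far above $\alpha_k$. The third lemma shows that this does not inflate the total variance.

**Lemma 4.** *Conditionally on $U_1,\dots,U_T$ satisfying (6), with probability at least $1-\delta/4$,*

$$
\sum_{t\le T}\mathbb E_t\|\mathsf g_t\|_*^2\le CTK^2\Omega^2 .
$$

**Proof of Theorem 1.** Condition on the event of Lemma 2. By (4), (5) and $c_k\ge c/K^2$, we have $\|\hat{\mathsf g}_t\|_*\le CK^2\Omega$. Define

$$
\rho_t=\|y_t-y^*\|_\circ,\qquad \bar\rho_t=\max\{1,\rho_1,\dots,\rho_t\},\qquad 
S_\tau=\sum_{t\le\tau}\Big\langle\mathbb E_t\hat{\mathsf g}_t-\hat{\mathsf g}_t,\ \frac{y_t-y^*}{\bar\rho_t}\Big\rangle .
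$$

Apply Lemma 4, the first inequality of (3) to the rescaled variables $\|\hat{\mathsf g}_t\|_*^2$, and Freedman's inequality to $S_\tau$. Since $T\ge K^2L$, outside an event of probability $3\delta/4$ we have

$$
\sum_t\|\hat{\mathsf g}_t\|_*^2\le CTK^2\Omega^2,\qquad 
\max_\tau|S_\tau|\le C\big(K\sqrt{TL}+K^2L\big)\Omega\le CT\Omega .
$$

On the same event, the truncation bias satisfies

$$
\sum_t\|\mathbb E_t(z_t-\hat z_t)\|\le\sum_t\frac{\mathbb E_t\|z_t\|^2}{K^2\Omega}\le CT\Omega .
$$

Optimality of the proximal step gives

$$
\langle\hat{\mathsf g}_t,y_t-y^*\rangle+\psi(x_{t+1})-\psi(x^*)\le\frac{T\Omega}2\big(\rho_t^2-\rho_{t+1}^2\big)+\frac{\|\hat{\mathsf g}_t\|_*^2}{2T\Omega}.
$$

Sum this over $t\le\tau$. Since $\psi(x_1)\le\psi(x_{\tau+1})$, we may replace $\psi(x_{t+1})$ by $\psi(x_t)$ in the sum. Summation by parts gives

$$
\Big|\sum_{t\le\tau}\langle\mathbb E_t\hat{\mathsf g}_t-\hat{\mathsf g}_t,\,y_t-y^*\rangle\Big|\le2\bar\rho_\tau\max_t|S_t| .
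$$

By the subgradient inequality and the bounds above,

$$
\sum_{t\le\tau}\big(\Psi(y_t)-\Psi(y^*)\big)\le\frac{T\Omega}2\big(\rho_1^2-\rho_{\tau+1}^2\big)+CT\Omega\,\bar\rho_\tau .
$$

Lemma 3 now yields a universal $C'$ such that, for every $\tau\le T$,

$$
\frac1{T\Omega}\sum_{t\le\tau}\big(F(x_t)-F(x^*)\big)+\frac12\rho_{\tau+1}^2\le C'\bar\rho_\tau .
$$

The sum is nonnegative, so induction gives $\bar\rho_\tau\le\max\{1,\rho_1,2C'\}\le C$. Taking $\tau=T$ and using the convexity of $F$ completes the proof. ∎

## 5 Nearly Optimal Rates under Quadratic Growth

We restart Algorithm 1, shrinking the ball and refining the grid. Let $K=2^J$ and $C_3=4C_1^2C_2$.

> **Algorithm 2:** Restarted RTS
>
> 1. Choose $x^{(0)}\in\arg\min\psi$.
> 2. For $j=1,\dots,J$:
>    - set $\delta_j=2^{-(J-j+1)}\delta$, $\ T_j=\lceil C_04^j\log(1/\delta_j)\rceil$ and $D_j=C_3C_1^{J-j}G\Omega_K/\mu$;
>    - compute $x^{(j)}=\mathrm{RTS}(x^{(j-1)},D_j,2^j,T_j)$.
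> 3. Return $x^{(J)}$.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold. Algorithm 2 uses at most $C_4K^2L$ samples, where $C_4$ is universal. With probability at least $1-\delta$,*

$$
F(x^{(J)})-\min F\le C\,\frac{G^2\Omega_K^2}{\mu}.
$$

**Proof.** The sample count follows from $\sum_{j\le J}4^j(L+J-j+1)\le C4^JL$. With probability at least $1-\sum_j\delta_j\ge1-\delta$, Theorem 1 holds at every stage. On this event we show by induction that $\operatorname{dist}(x^{(j-1)},\mathcal X^*)\le D_j$.

Let $R=\operatorname{dist}(x^{(0)},\mathcal X^*)$. Since $x^{(0)}$ minimizes $\psi$, Lemma 1(b) gives

$$
\tfrac\mu2R^2\le F(x^{(0)})-\min F\le G\|\sigma\|_sR .
$$

By Lemma 1(d), $R\le4G\Omega_2/\mu\le D_1$.

Suppose the ball at stage $j$ contains a minimizer. Theorem 1 and Lemma 1(d) give

$$
F(x^{(j)})-\min F\le C_2GD_jC_1^{J-j}\Omega_K=\frac{\mu D_j^2}{4C_1^2}.
$$

Quadratic growth then gives $\operatorname{dist}(x^{(j)},\mathcal X^*)\le D_j/C_1=D_{j+1}$. The last display with $j=J$ is the claim. ∎

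For the lower bound, define

$$
\underline\Omega_K=\Gamma_K+\max_{1\le k_0\le k_1<K}\ \frac{\big(\sum_{k=k_0}^{k_1}c_k\nu_k^s\big)^{1/s}}{\big(1+\sum_{k=k_0}^{k_1}1/\kappa_k\big)^{1/2}} .
$$

Taking all levels shows that $\Omega_K/\sqrt{3+2\log K}\le\underline\Omega_K\le\Omega_K$.

**Theorem 3.** *Fix $p$, a spectrum $\sigma\in L_s$, and $G,D,\mu>0$. Let $A\ge1$ and $n\le AK^2L$. For every randomized algorithm that observes $n$ independent samples, there are one-dimensional instances satisfying Assumption 1 with the following properties.*

- *(a) On one instance, $\mathcal X=[0,D]$. The excess risk is at least $c\,GD\,\underline\Omega_K/\sqrt A$ with probability greater than $\delta$.*
- *(b) On another, $\psi$ is $\mu$-strongly convex. The excess risk is at least $c\,G^2\underline\Omega_K^2/(A\mu)$ with probability greater than $\delta$.*

Let $\mathcal E_n(\delta)$ be the infimum of the excess risks that an $n$-sample algorithm can guarantee with probability $1-\delta$. The guarantee must hold in all dimensions, on all instances satisfying Assumptions 1 and 2 with the given $\sigma,p,G,\mu$.

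**Corollary 1.** *Let $n\ge4C_4L$, and let $K$ be the largest power of two with $C_4K^2L\le n$. Then*

$$
\frac{c}{1+\log K}\cdot\frac{G^2\Omega_K^2}{\mu}\le\mathcal E_n(\delta)\le C\,\frac{G^2\Omega_K^2}{\mu}.
$$

*For the spectra in Table 1, $\mathcal E_n(\delta)$ has the stated order, with no logarithmic gap.*

**Remark.** The exponent for CVaR has a simple source. Place an atom of mass $m\asymp\sqrt{\alpha L/n}$ and gradient $Gm^{-1/p}$ in a gap of the loss distribution near rank $\alpha$. The samples cannot reveal whether this atom belongs to the worst $\alpha$-fraction. The slope of $F$ is therefore uncertain by about $Gm^{1-1/p}/\alpha$, and squaring gives the first row of Table 1.

The losses of this strongly convex instance lie in $[0,2G^2/(\alpha\mu)]$ (Appendix C), so the rate is not an effect of allowing unbounded losses. The instances for Theorem 3(a) may have a range that grows with $n$.

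## 6 Conclusion

Under quadratic growth, the minimax rate for a spectral risk is the square of a modulus with two parts: gradient noise and rank uncertainty. The second part explains why a jump in the spectrum makes every gradient moment matter. Stochastic gradient steps started from reference quantiles attain the modulus in one pass.

A factor $O(\log n)$ remains between our bounds for spectra whose modulus is spread over many scales, such as the power spectrum with $a=\frac12-\frac1p$. We have not treated $p<2$ or non-spectral risk measures.

## Appendix A. Proof of Lemma 1

Put $\vartheta=\pi/(2K)$.

**(a)** We have

$$
c_k=\sin\vartheta\,\sin((2k-1)\vartheta)=\sin\vartheta\,\sin((2\kappa_k-1)\vartheta),\qquad v_k=\sin^2(\min\{k,K-k\}\vartheta).
$$

The size estimates follow from $2b/\pi\le\sin b\le b$ on $[0,\pi/2]$. Concavity of the sine on $[0,\pi]$ gives $c_{k+1}/c_k\le(2k+1)/(2k-1)\le3$, and symmetry gives the reverse bound. Finally, $|c_{k+1}-c_k|\le2\vartheta^2$.

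**(b)** By convexity,

$$
\ell(x';\xi)-\ell(x;\xi)=\int_0^1\langle g(x+b(x'-x);\xi),\,x'-x\rangle\,db .
$$

Minkowski's inequality gives the second bound. The first holds because the quantile coupling minimizes the $L_p$ distance between two laws on $\mathbb R$.

**(c)** On $I_k$ with $1<k<K$, we have $\sigma_{k+1}\le\sigma\le\sigma_{k-1}$, so $|\sigma-\bar\sigma|\le\nu_{k-1}+\nu_k$. By (a), these cells contribute at most $C\Lambda_K$ to the norm. By Jensen's inequality and monotonicity, each of $I_1$ and $I_K$ contributes at most $2\|\sigma\mathbf 1_{I_1}\|_s$.

**(d)** For $K=2$ we have $I_1=(0,1/2]$, which gives the first claim. For the second, use primes for the grid with $K/2$ cells. Then $I'_k=I_{2k-1}\cup I_{2k}$ and

$$
\nu'_k\le\sigma_{2k-1}-\sigma_{2k+2}=\nu_{2k-1}+\nu_{2k}+\nu_{2k+1}.
$$

Thus $\Lambda_{K/2}\le C\Lambda_K$ by (a). Also $c_1'\le4c_1$, and $\|\bar\sigma'\|_r\le\|\bar\sigma\|_r$ by Jensen's inequality. Hence $\Gamma_{K/2}\le4\Gamma_K$. ∎

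## Appendix B. Proofs in Section 4

### B.1 Proof of Lemma 2

*Spacings.* The spacing $\beta_k-\beta_{k-1}$ is distributed as the $n_k$-th smallest of $T$ uniform variables, for an integer $n_k$ with $|n_k-Tc_k|\le1$. By Lemma 1(a), $Tc_k\ge cC_0L\kappa_k$. For large $C_0$, the binomial Chernoff bounds show that (6) fails at $k$ with probability at most $2e^{-cTc_k}$. Each value of $\kappa_k$ occurs twice, so these probabilities sum to at most $\delta/8$.

*Positions.* Extend the grid by $\alpha_j=0$ for $j<0$ and $\alpha_j=1$ for $j>K$, with empty cells outside $1,\dots,K$. For $0\le j,k\le K$, the Bernoulli laws with means $\alpha_j$ and $\alpha_k$ have Hellinger affinity $\cos((j-k)\vartheta)$. Their Kullback–Leibler divergence is therefore at least $-2\log\cos((j-k)\vartheta)\ge(j-k)^2\vartheta^2$.

The event $\beta_k>\alpha_{k+i}$ requires at most $T\alpha_k$ of the uniform variables to lie below $\alpha_{k+i}$. The event $\beta_k<\alpha_{k-i}$ requires at least $T\alpha_k$ to lie below $\alpha_{k-i}$. By Chernoff's bound, each event has probability at most $e^{-Ti^2\vartheta^2}\le e^{-C_0Li^2}$.

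Let $M_k$ be the least integer $m\ge2$ with $J_k\subseteq[\alpha_{k-m},\alpha_{k+m}]$. The preceding bounds for $\beta_{k-1}$ and $\beta_{k+1}$ give

$$
\Pr(M_k=m)\le2e^{-C_0L(m-2)^2}\qquad(m\ge3).
$$

Put $W_m=\sum_k\lambda_k\mathbf 1\{M_k=m\}$, which is at most $3$ by (5). For large $C_0$, Jensen's inequality gives

$$
\mathbb E\sum_{m\ge3}m^2\sqrt{W_m}\le\sqrt6\sum_{m\ge3}m^2e^{-C_0L(m-2)^2/2}\le\delta/8 .
$$

By Markov's inequality, $\sum_{m\ge2}m^2\sqrt{W_m}\le4\sqrt3+1$ with probability at least $1-\delta/8$.

*Proof of (7).* Lemma 1(a) gives $|I_{k+i}|\le Cmc_k$ for $|i|\le m$. For fixed $i$, the cells $I_{k+i}$ are disjoint as $k$ varies. Using (5), $1\le s\le2$ and $W_m\le3$, we obtain

$$
\Big\|\sum_k\hat\nu_k\mathbf 1_{J_k}\Big\|_s
\le\sum_{m\ge2}\sum_{i=1-m}^{m}\Big\|\sum_{k:M_k=m}\hat\nu_k\mathbf 1_{I_{k+i}}\Big\|_s
\le\sum_{m\ge2}2m\,(CmW_m)^{1/s}\le C\sum_{m\ge2}m^2\sqrt{W_m}\le C .
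$$

Also $|J_k|\le CM_k^2c_k$, so $\sum_k\lambda_k|J_k|^2/c_k^2\le C\sum_mm^4W_m\le C$. ∎

### B.2 Proof of Lemma 3

Write $J_k=[u_k^-,u_k^+]$, $q_*=q_{x^*}$ and $q_0=q_{x_0}$. Use the conventions $q_*(0)=+\infty$ and $q_*(1)=-\infty$. Let $\eta_k^*$ be the point of $[q_*(u_k^+),\,q_*(u_k^-)]$ nearest to $\hat\eta_k$, and put $e_k=\eta_k^*-\hat\eta_k$.

*The comparator is close.* If $e_k>0$, then $\eta_k^*=q_*(u_k^+)$. On $(\beta_k,\beta_{k+1})$ we then have $q_*\ge\eta_k^*$ and $q_0\le\hat\eta_k$, so $q_*-q_0\ge e_k$ there. If $e_k<0$, then in the same way $q_0-q_*\ge|e_k|$ on $(\beta_{k-1},\beta_k)$.

By (6) and Lemma 1(a), both intervals have length at least $c_k/12$. Each interval is used by at most two levels. Lemma 1(b) therefore gives

$$
\Big(\sum_kc_k|e_k|^p\Big)^{1/p}\le24^{1/p}\,\|q_*-q_0\|_p\le C .
$$

Since $h_k\ge\hat\nu_k^{s-1}$ and $\frac{2-s}s+\frac2p=1$, Hölder's inequality gives

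$$
\sum_k\frac{c_k\hat\nu_k}{h_k}e_k^2\le\sum_kc_k\hat\nu_k^{2-s}e_k^2\le\Big(\sum_kc_k\hat\nu_k^s\Big)^{\frac{2-s}s}\Big(\sum_kc_k|e_k|^p\Big)^{\frac2p}\le C .
$$

Together with $\|x_1-x^*\|\le2$, this proves $\|y_1-y^*\|_\circ\le C$.

*The threshold errors cancel.* Let $\bar F(x)=\int\bar\sigma q_x+\psi(x)$. Define $\varphi_k(u,b)=(-b)_+$ for $u\le\alpha_k$, and $\varphi_k(u,b)=b_+$ for $u>\alpha_k$. Then

$$
\Psi(x,\eta)-\bar F(x)=\sum_k\nu_k\int_0^1\varphi_k\big(u,\,q_x(u)-\eta_k\big)\,du .
$$

Each $\varphi_k$ is nonnegative and $1$-Lipschitz in $b$. At $y^*$, the $k$-th integrand vanishes outside $J_k$. Indeed, $\alpha_k\in J_k$, $q_*\ge\eta_k^*$ to the left of $J_k$, and $q_*\le\eta_k^*$ to its right. At $y$, restricting the integral to $J_k$ can only decrease it. Consequently,

$$
\big[\Psi(y^*)-\bar F(x^*)\big]-\big[\Psi(y)-\bar F(x)\big]
\le\int_0^1\Big(\sum_k\nu_k\mathbf 1_{J_k}\Big)|q_*-q_x|+\sum_k\nu_k|J_k|\,|\eta_k^*-\eta_k| .
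$$

The first term is at most $C\Omega\|x-x^*\|$, by Hölder's inequality, (7) and Lemma 1(b). The second is at most $C\Omega\|y-y^*\|_\circ$, by (4) and (7). Finally, Lemma 1(b) and (c) give

$$
\big|[F(x)-F(x^*)]-[\bar F(x)-\bar F(x^*)]\big|\le\|\sigma-\bar\sigma\|_s\,\|q_x-q_*\|_p\le C\Omega\|x-x^*\| .
$$

Combining these bounds proves the lemma. ∎

### B.3 Proof of Lemma 4

*Counting exceedances.* Fix an active level with $\alpha_k\le1/2$, and let $b=\hat\eta_k+c_k^{-1/p}$. Let $\tau$ be the last time $t\le T$ with $\eta_{t,k}\le b$. Telescoping the update and using $h_k\ge c_k^{-1/p}/\kappa_k$, we get

$$
\sum_{t<\tau}B_{t,k}=(\tau-1)\alpha_k+\frac{Tc_k}{h_k}(\eta_{\tau,k}-\hat\eta_k)\le T\alpha_k+Tc_k\kappa_k\le CTv_k .
$$

After time $\tau$, the threshold exceeds $b$. Hence, on every sample path,

$$
\sum_{t\le T}B_{t,k}\le CTv_k+1+\sum_{t\le T}\mathbf 1\{\ell(x_t;\xi_t)>b\}.
$$

If $\ell(x_t;\xi_t)>b$, then either $\ell(x_0;\xi_t)>\hat\eta_k$ or $\ell(x_t;\xi_t)-\ell(x_0;\xi_t)>c_k^{-1/p}$. The first event has conditional probability at most $\beta_k\le4\alpha_k$, by (6). The second has conditional probability at most $c_k\le Cv_k$, by Lemma 1(b) and Markov's inequality.

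Apply the first inequality of (3) to these indicators and the second to $B_{t,k}$, both with deviation parameter $Tv_k\ge1$. With probability at least $1-2e^{-Tv_k}$, we obtain $\sum_t\mathbb E_tB_{t,k}\le CTv_k$.

For $\alpha_k>1/2$, take $b=\hat\eta_k-c_k^{-1/p}$ and let $\tau$ be the last time with $\eta_{t,k}\ge b$. For $t>\tau$ we have $1-B_{t,k}\le\mathbf 1\{\ell(x_t;\xi_t)<b\}$. This event has conditional probability at most $1-\beta_k+c_k\le Cv_k$. The same argument gives $\sum_t\mathbb E_t(1-B_{t,k})\le CTv_k$.

Since $Tv_k\ge cC_0L\kappa_k^2$, the failure probabilities sum to at most $\delta/4$. Outside this event, every active level satisfies

$$
\sum_t\mathbb E_tB_{t,k}\le CT\alpha_k,\qquad \sum_t\mathbb E_t(B_{t,k}-\alpha_k)^2\le CTv_k\le CTK^2c_k^2 .\tag{8}
$$

*Threshold coordinates.* By (4), (5) and (8), these contribute at most $CTK^2\Omega^2$ to $\sum_t\mathbb E_t\|\mathsf g_t\|_*^2$.

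*The $x$ coordinate.* Fix a trajectory satisfying (8). On an auxiliary probability space, draw $t$ uniformly from $\{1,\dots,T\}$ and draw an independent $\xi$. Put $B_k=\mathbf 1\{\ell(x_t;\xi)>\eta_{t,k}\}$ and $w=\sigma_K+\sum_k\nu_kB_k$. By (8), $\Pr(B_k=1)\le C\alpha_k$.

Let $V\ge0$ be a random variable with nonincreasing quantile function $V^\downarrow$. Then

$$
\mathbb E[VB_k]\le\int_0^{\min\{1,C\alpha_k\}}V^\downarrow\le C\int_0^{\alpha_k}V^\downarrow .
$$

Summing over the levels gives $\mathbb E[Vw]\le C\int\bar\sigma V^\downarrow$. By Hölder's inequality and duality, $\|w\|_r\le C\|\bar\sigma\|_r\le CK\Omega$. Since $1/r+1/p=1/2$,

$$
\frac1T\sum_t\mathbb E_t\|z_t\|^2=\mathbb E\big[w^2\|g(x_t;\xi)\|^2\big]\le\|w\|_r^2\le CK^2\Omega^2 .
$$

This proves the lemma. ∎

## Appendix C. Proofs in Section 5

### C.1 Proof of Theorem 3

We use losses $\ell(x;\xi)=z(\xi)+a(\xi)x$ on $[0,D]$, with $a\ge0$. They are of two kinds:

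- $z\equiv0$.
- $\xi$ ranges over a finite ordered list of atoms, and $z$ decreases by $D\max a$ from each atom to the next, ending at zero.

In both cases the order of the losses is preserved on $[0,D]$. Under any law $P$, the spectral risk is therefore affine in $x$, and its slope $\theta(P)$ does not depend on $D$. In the second case, $\theta(P)$ is the sum over the atoms of $a$ times the integral of $\sigma$ over the atom's interval of ranks.

Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. We construct three pairs of laws, all satisfying $\|a\|_p\le G$.

**Pair 1: the first cell.** Take $z\equiv0$. Under $Q$, let $a=0$. Under $P$, let $a=f(U)$, where $U$ is uniform, $f\propto\sigma^{s-1}\mathbf 1_{I_1}$ and $\|f\|_p=G$. Then

$$
\theta(P)-\theta(Q)=G\|\sigma\mathbf 1_{I_1}\|_s,\qquad H^2\le2c_1\le C/K^2 .
$$

**Pair 2: gradient noise.** For $k=1,\dots,K$ in order, list an atom with slope $a_k$ and then an atom with slope $0$. Give the two atoms total mass $c_k$. The first has mass $c_k/2$ under $P$ and $c_k(1-b_k)/2$ under $Q$.

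Take $a_K=b_K=0$, and otherwise take $a_k,b_k\ge0$ with $(\sum c_ka_k^p)^{1/p}\le G$ and $\sum c_kb_k^2\le c_1$. Then $b_k\le1$ and $H^2\le\sum c_kb_k^2\le C/K^2$.

On $I_k$ we have $\sigma\ge\sigma_{k+1}$. Choosing $a_k,b_k$ to attain equality in Hölder's inequality with exponents $p,2,r$, we get

$$
\theta(P)-\theta(Q)\ge\frac12\sum_{k<K}c_ka_kb_k\sigma_{k+1}=\frac{G\sqrt{c_1}}2\Big(\sum_{k<K}c_k\sigma_{k+1}^r\Big)^{1/r}.
$$

By Jensen's inequality and Lemma 1(a),

$$
\|\bar\sigma\|_r\le c_1^{-1/2}\|\sigma\mathbf 1_{I_1}\|_s+\sqrt3\,\Big(\sum_{k<K}c_k\sigma_{k+1}^r\Big)^{1/r}.
$$

Since $\sqrt{c_1}\asymp1/K$, one of the first two pairs has slope gap at least $cG\Gamma_K$.

**Pair 3: rank uncertainty.** Fix $1\le k_0\le k_1<K$. For each $k\in[k_0,k_1]$, take a marked atom with slope $a_k$ and mass $m_k=c_k/10$ under both laws. Place filler atoms of slope $0$ before, between and after the marked atoms. Choose their masses so that marked atom $k$ occupies the ranks

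$$
(\alpha_{k-1},\,\alpha_{k-1}+m_k]\ \text{ under }P,\qquad (\alpha_{k+1}-m_k,\,\alpha_{k+1}]\ \text{ under }Q .
$$

These are an initial part of $I_k$ and a final part of $I_{k+1}$. The average of $\sigma$ is at least $\sigma_k$ on the first and at most $\sigma_{k+1}$ on the second. The best choice of slopes subject to $(\sum m_ka_k^p)^{1/p}\le G$ gives

$$
\theta(P)-\theta(Q)\ge\sum_{k=k_0}^{k_1}m_ka_k\nu_k\ge\frac G{10}\Big(\sum_{k=k_0}^{k_1}c_k\nu_k^s\Big)^{1/s}.
$$

Only the fillers contribute to $H^2$. Both masses of the first filler lie in $[\alpha_{k_0-1},\alpha_{k_0+1}]$, and both masses of the last lie in $[1-\alpha_{k_1+1},1-\alpha_{k_1-1}]$. Each of these two fillers contributes at most $(2\vartheta)^2$.

The filler between marked atoms $k$ and $k+1$ has masses $c_k-m_k$ and $c_{k+2}-m_{k+1}$. By Lemma 1(a), these differ by at most $C/K^2$. Its contribution is at most $C/(K^4c_k)\le C/(K^2\kappa_k)$. Hence

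$$
H^2\le CV/K^2,\qquad V=1+\sum_{k=k_0}^{k_1}1/\kappa_k .
$$

For the first two pairs, set $V=1$.

**Shortening a pair.** The mixtures $P_\phi=\cos^2\!\phi\,P+\sin^2\!\phi\,Q$, for $\phi\in[0,\pi/2]$, also satisfy the moment bound. For $b,b'\ge0$, the Cauchy–Schwarz inequality gives

$$
\Big|\frac{d}{d\phi}\sqrt{b\cos^2\phi+b'\sin^2\phi}\,\Big|\le\big|\sqrt b-\sqrt{b'}\big| .
$$

Thus $H(P_\phi,P_{\phi'})\le|\phi-\phi'|\,H(P,Q)$. Divide $[0,\pi/2]$ into $N=\lceil C\sqrt{AV}\rceil$ equal parts. Some consecutive pair of mixtures retains at least $1/N$ of the slope gap. Starting from the best of the three constructions, we obtain laws, again called $P$ and $Q$, with

$$
H^2\le\frac1{8AK^2},\qquad \Delta:=\theta(P)-\theta(Q)\ge\frac{cG\,\underline\Omega_K}{\sqrt A}.
$$

**Testing.** For any output $\hat x$, Le Cam's inequality gives

$$
\Pr_P(\hat x\ge D/2)+\Pr_Q(\hat x<D/2)\ge\tfrac12(1-H^2/2)^{2n}\ge\tfrac12e^{-2nH^2}\ge\tfrac12\delta^{1/4}>2\delta .
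$$

One of these two events therefore has probability greater than $\delta$. Let $\bar\theta=(\theta(P)+\theta(Q))/2$.

For (a), take $\psi(x)=-\bar\theta x$ on $[0,D]$. The objective has slope $\Delta/2$ under $P$ and $-\Delta/2$ under $Q$. Each event forces an excess risk of at least $\Delta D/4$ under its law.

For (b), choose $D=\Delta/\mu$ and take $\psi(x)=-\bar\theta x+\frac\mu2(x-D/2)^2$ on $[0,D]$. The minimizer is $0$ under $P$ and $D$ under $Q$. Each event forces an excess risk of at least $\mu D^2/8=\Delta^2/(8\mu)$. ∎

### C.2 Proof of Corollary 1

Apply Theorem 2, and Theorem 3(b) with $A=4C_4$. This gives the general bounds. Since $K^2\asymp n/L$, it remains to compute $\Omega_K$ and to check that $\underline\Omega_K\asymp\Omega_K$ for each row of Table 1.

*CVaR.* The condition $\alpha n\ge CL$ ensures that $\alpha\in I_j$ for some $2\le j\le K/2$. Only $\nu_{j-1}$ and $\nu_j$ can be nonzero. They sum to $1/\alpha$, and $c_{j-1}\asymp c_j\asymp\sqrt\alpha/K$. Therefore

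$$
\Lambda_K\asymp\alpha^{-1}(\sqrt\alpha/K)^{1/s},\qquad \Gamma_K\asymp\alpha^{-1}\big(K^{-2/s}+\alpha^{1/r}/K\big)\lesssim\Lambda_K ,
$$

where the last step uses $\alpha K^2\gtrsim1$. A single level in the definition of $\underline\Omega_K$ gives $\underline\Omega_K\asymp\Omega_K$.

With a single level, Pair 3 has three atoms. The marked one has mass $m$ and slope $a=Gm^{-1/p}$, and $\Delta\le am/\alpha$. In the strongly convex instance, the losses lie in $[0,2aD]$, and

$$
2aD\le\frac{2G^2m^{1-2/p}}{\alpha\mu}\le\frac{2G^2}{\alpha\mu}.
$$

This proves the claim in the remark after Corollary 1.

*Bounded spectra.* Here $\Gamma_K\asymp1/K$, and $\Lambda_K\le(\max_kc_k)^{1/s}\sum_k\nu_k\lesssim K^{-1/s}$.

Suppose $\sigma$ jumps at a fixed interior point, which lies in $I_j$. For large $K$, the sum $\nu_{j-1}+\nu_j$ is at least the size of the jump, and $c_{j-1}\asymp c_j\asymp1/K$. Thus $\underline\Omega_K\asymp\Omega_K\asymp K^{-1/s}$.

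If instead $\sigma$ is Lipschitz, then $\nu_k\lesssim1/K$. Thus $\Lambda_K\lesssim1/K\asymp\Gamma_K$.

*Power spectra.* Here $c_k\lesssim k/K^2$, $\sigma_k\asymp(K/k)^{2a}$ and $\nu_k\lesssim(K/k)^{2a}/k$. For $a\ne1/r$, summing the powers gives

$$
\Lambda_K\lesssim K^{2a-2/s}\Big(\sum_{k<K}k^{1-s-2as}\Big)^{1/s}\lesssim K^{2a-2/s}+K^{-1}\asymp\Gamma_K .
$$

Hence $\underline\Omega_K^2\asymp\Omega_K^2\asymp(L/n)^{\min\{1,\,2(1/s-a)\}}$, which is the last row of Table 1. ∎
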